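# A sharp logarithmic sampling condition for efficient estimation of linear drift parameters with hidden factors

Claude

*Autonomous unpublished manuscript*

**Abstract**

A continuous semimartingale with drift $\Phi_t\theta$ is sampled, together with its regressor $\Phi$, at $n$ times with mesh $\Delta_n\to0$ and horizon $T_n\to\infty$. The dynamics of the regressor and the volatility are unspecified and may involve hidden factors. We assume stationarity, ergodicity, moment bounds, finite nonsingular information, and analytic dependence of the regressor's forecasts on the horizon. The last property holds for square-integrable functions of any stationary reversible Markov process. We construct a single estimator that attains the continuous-observation efficiency bound whenever $\Delta_n\log n\to0$. For this class the condition is also necessary: when it fails, no estimator is efficient throughout a Gaussian submodel whose regressor is a sum of hidden Ornstein–Uhlenbeck factors. In that submodel, the rate $\sqrt{T_n}$ is attainable exactly when $\Delta_n\log n$ is bounded.

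*Keywords:* high-frequency observations, balance condition, drift estimation, hidden factors, score recovery, information loss

*2020 MSC:* Primary 62M09; Secondary 62F12, 62M05.

## 1. Experiment and main statements

On a filtered probability space $(\Omega,\mathcal F,(\mathcal F_t),\mathbb P)$, let the $\mathbb R^d$-valued process $X$ satisfy

$$dX_t=\Phi_t\theta\,dt+dM_t,\qquad d\langle M\rangle_t=a_t\,dt. \tag{1.1}$$

Here $\theta\in\mathbb R^p$ is unknown and $M$ is a continuous local martingale. The $d\times p$ matrix $\Phi_t$ and the positive definite matrix $a_t$ are progressively measurable. We observe $(X_{t_k},\Phi_{t_k})_{k=0}^n$ at $t_k=k\Delta_n$, with

$$\Delta_n\longrightarrow0,\qquad T_n=n\Delta_n\longrightarrow\infty. \tag{1.2}$$

The entries of $\Phi$ may be functions of $X$ or of other observed variables. No model for $\Phi$ or $a$ is given, and the observed process need not be Markov. Write $|\cdot|$ for the Frobenius norm and $\|\cdot\|_2$ for the $L^2(\mathbb P)$ norm. We use two assumptions.

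**(H1)** The process $(\Phi,a)$ is stationary and ergodic, $\mathbb E[|\Phi_0|^4+|a_0|^2]<\infty$, and $I:=\mathbb E[\Phi_0^\top a_0^{-1}\Phi_0]$ is finite and invertible.

**(H2)** There are $A,\Gamma,t_*>0$ such that, for every $u\ge0$, the forecast $t\mapsto\mathbb E[\Phi_{u+t}\mid\mathcal F_u]$ is infinitely differentiable in $L^2$ on $(0,t_*]$, with

$$\big\|\partial_t^k\,\mathbb E[\Phi_{u+t}\mid\mathcal F_u]\big\|_2\le\Gamma\,k!\,(A/t)^k,\qquad k\ge1.$$

Assumption (H2) requires no smoothness of paths or coefficients; examples are given in Section 2. Put

$$Z_n=\frac1{\sqrt{T_n}}\int_0^{T_n}\Phi_t^\top a_t^{-1}\,dM_t .$$

Whenever the Girsanov change of drift from $\Phi\theta$ to $\Phi(\theta+h/\sqrt{T_n})$ defines a probability, its log-density is $h^\top Z_n-\frac12h^\top Ih+o_{\mathbb P}(1)$. Thus $Z_n$ is the continuous-observation score, and $I^{-1}$ is the Hájek–Le Cam bound when only the drift of $X$ is specified.

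**Theorem 1.1** (Sufficiency). *Suppose that* (1.2) *holds and $\Delta_n\log n\to0$. The estimator $\widehat\theta_n$ in* (3.3), *which depends only on the data and on $\Delta_n$, satisfies*

$$\sqrt{T_n}(\widehat\theta_n-\theta)=I^{-1}Z_n+o_{\mathbb P}(1)\xrightarrow{\mathcal L}\mathcal N_p(0,I^{-1}) \tag{1.3}$$

*under every law for which* (1.1), (H1) *and* (H2) *hold.*

For the converse, take $d=p=1$ and

$$dX_t=\theta\Phi_t\,dt+\sqrt a\,dW_t,\qquad X_0=0,\qquad \Phi_t=\sum_{j\ge1}\sqrt{v_j}\,U^j_t. \tag{1.4}$$

The $U^j$ are unobserved stationary Ornstein–Uhlenbeck processes with covariances $e^{-j|t|}$, independent of each other and of the Brownian motion $W$. The regressor has covariance $c(t)=\sum_jv_je^{-j|t|}$, and $I=c(0)/a$. Let $\mathcal P$ be the set of parameters $P=(\theta,a,v)$ with

$$\theta>0,\quad a>0,\quad v_1>0,\quad v_j\ge0,\quad \textstyle\sum_jjv_j<\infty,$$

equipped with the distance $|\theta-\theta'|+|a-a'|+\sum_jj|v_j-v_j'|$. It is an open subset of a complete metric space, so it is not meagre in itself. Every $P\in\mathcal P$ satisfies (H1) and (H2).

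There is no aliasing in $\mathcal P$. At any mesh $\Delta$, the values $c(k\Delta)$ determine the power series $\sum_jv_ju^j$, and then $\mathbb E[X_\Delta\Phi_0]=\theta\int_0^\Delta c$ determines $\theta$.

**Theorem 1.2** (Necessity). *Suppose that* (1.2) *holds, and put $\tau=\limsup_n\Delta_n\log n$.*

(i) *If $\tau>0$, then for every sequence of estimators $\widetilde\theta_n$, the set of $P\in\mathcal P$ under which $\sqrt{T_n}(\widetilde\theta_n-\theta)\xrightarrow{\mathcal L}\mathcal N(0,I^{-1})$ is meagre.*

(ii) *If $\tau=\infty$, then for every sequence of estimators $\widetilde\theta_n$, the set of $P\in\mathcal P$ under which $\sqrt{T_n}(\widetilde\theta_n-\theta)$ is tight is meagre.*

(iii) *If $\tau<\infty$, there is a sequence of estimators for which $\sqrt{T_n}(\widetilde\theta_n-\theta)$ is tight under every $P\in\mathcal P$.*

Consequently, under (1.2), an estimator that is efficient throughout the class (H1)–(H2) exists if and only if $\Delta_n\log n\to0$. The necessity concerns this class and its submodel (1.4). It is not asserted for fully observed Markov diffusions, or for the submodel in which $\Phi_t$ is a function of $X_t$ alone.

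*Relation to earlier work.* For the Cox–Ingersoll–Ross (CIR) diffusion with known scale and Feller index above one, Ning (2026) proved local asymptotic normality under (1.2) alone. Gobet (2002) had done so for regular elliptic diffusions. Ning's proof recovers the continuous score by centering each sampling interval with the transition semigroup. That centering requires a known law and an observed state. The theorems above determine the sampling condition needed, within the class (H1)–(H2), when neither is available.

Earlier results with an unspecified noise impose polynomial conditions. Nishiyama (2009) obtained efficient drift estimators for scalar diffusions with a nonparametric diffusion coefficient under $n\Delta_n^2\to0$. Masuda (2005) used the same condition for asymptotic normality of least-squares estimators with diffusion-type noise. For drifts linear in $\theta$ and under (H1)–(H2), Theorem 1.1 permits a horizon as long as $e^{o(1/\Delta_n)}$. We know of no earlier necessary condition of the logarithmic form in Theorem 1.2. Further comparisons, and the sources of the tools used, are in Appendix B.

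Both theorems come from comparing $e^{-C/\Delta_n}$ with the statistical error $T_n^{-1/2}$. After conditioning at a short lag, a high-order quadrature has exponentially small bias (Section 3). Conversely, hidden factors can create an exponentially small covariance oscillation at the sampling frequency, and this oscillation partly masks a change in $\theta$ (Section 4).

## 2. Forecast inputs and the quadrature rule

**Lemma 2.1** (Analytic forecasts). *Assumption* (H2) *holds in each of the following cases.*

(i) *$\Phi_t=\varphi(S_t)$, where $S$ is a stationary $(\mathcal F_t)$-Markov process with invariant law $\pi$, the entries of $\varphi$ lie in $L^2(\pi)$, and the semigroup of $S$ is analytic on $L^2(\pi)$. If $S$ is reversible, one may take $A=1$ and any $t_*$.*

(ii) *$\Phi_t=\int_{-\infty}^t\psi(t-u)\,dB_u$, where $B$ is an $(\mathcal F_t)$-Brownian motion and $\psi\in L^2(0,\infty)$ is completely monotone.*

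*Proof.* In (i), the forecast is $\mathsf S_t\varphi(S_u)$, where $(\mathsf S_t)$ is the semigroup. Its generator $\mathcal L$ satisfies $\|\mathcal L\mathsf S_t\|\le C/t$ for $t\le1$ (Pazy, 1983, Theorem 2.5.2). Hence

$$\|\partial_t^k\mathsf S_t\|=\|(\mathcal L\mathsf S_{t/k})^k\|\le(Ck/t)^k\le k!\,(eC/t)^k.$$

For reversible $S$, the spectral theorem gives $C=1/e$ for all $t>0$.

In (ii), $\psi$ is a mixture of exponentials, and $\lambda^ke^{-\lambda t}\le k!/t^k$. Thus $|\psi^{(k)}(t+x)|\le k!\,t^{-k}\psi(x)$, and the Itô isometry gives the claim. □

Case (i) contains (1.4), with $S=(U^j)_{j\ge1}$, and all partially observed reversible diffusions. It also contains the multifactor Heston regression $dX_t=(\theta_1+\theta_2V_t)dt+\sqrt{V_t}\,dW_t$ with arbitrary leverage. There $V$ is a finite sum of independent stationary CIR factors, and only the sum is observed. Assumption (H1) holds if one factor has Feller index above one. Case (ii) contains the rough kernels $\psi(t)=t^{\alpha-1}e^{-t}$, $1/2<\alpha<1$.

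From now on we omit the index $n$ from $\Delta$ and $T$. Fix integers $m\ge1$ and $\ell\ge2m$, and put $\delta=\ell\Delta$ and $s_i=i\delta$. Let $L_j$, $-m<j\le m$, be the Lagrange basis for the nodes $-m+1,\dots,m$, and set $q_j=\int_0^1L_j(x)dx$. Define

$$\mathsf Q_if=\Delta\sum_{k=i\ell}^{(i+1)\ell-1}\ \sum_{j=-m+1}^mq_jf(t_{k+j}),\qquad i\ge1.$$

The following properties are proved in Appendix A.1.

**Lemma 2.2** (Block quadrature). *The rule $\mathsf Q_i$ uses only grid points in $[s_i-\delta/2,s_{i+1}+\delta/2]$, and the absolute values of its weights sum to at most $3\delta$. If $f$ is a Hilbert-space-valued $C^{2m}$ function on this interval, then*

$$\Big\|\int_{s_i}^{s_{i+1}}f(t)dt-\mathsf Q_if\Big\|\le\delta\,\frac{(m\Delta)^{2m}}{(2m)!}\sup_t\|f^{(2m)}(t)\|.$$

## 3. Recovery of the continuous score

In this section (H1) and (H2) hold, and constants $C$ may depend on the law but not on $n$. Sums over $i$ run from $2$ to $N=\lfloor n/\ell\rfloor-2$. Put

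$$Y_i=X_{s_{i+1}}-X_{s_i},\qquad Q_i=\mathsf Q_i\Phi,\qquad R_i=\int_{s_i}^{s_{i+1}}\Phi_tdt-Q_i .$$

The first two quantities are observable. The error $R_i$ is nearly centered given the information one block earlier.

**Lemma 3.1** (Centering at a lag). *Suppose that $3\delta\le t_*$, and let $G_i$ be $\mathcal F_{s_{i-1}}$-measurable $p\times d$ matrices with $|G_i|\le K$. Then*

$$\Big\|\sum_iG_iR_i\Big\|_2\le K\Big\{7\|\Phi_0\|_2\sqrt{T\delta}+\Gamma T\Big(\frac{2Am}{\ell}\Big)^{2m}\Big\}. \tag{3.1}$$

*In the model* (1.4), *the same bound holds for $G_i=\Phi_{s_{i-1}}$, with $K=\sqrt3\|\Phi_0\|_2$.*

*Proof.* Apply Lemma 2.2 to $f(t)=\mathbb E[\Phi_t\mid\mathcal F_{s_{i-1}}]$. The forecast horizons involved lie in $[\delta/2,5\delta/2]$. By (H2), $\bar R_i:=\mathbb E[R_i\mid\mathcal F_{s_{i-1}}]$ satisfies

$$\|\bar R_i\|_2\le\delta\,\Gamma(m\Delta)^{2m}(2A/\delta)^{2m}=\delta\,\Gamma(2Am/\ell)^{2m}.$$

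There are at most $T/\delta$ blocks, so $\sum_iG_i\bar R_i$ contributes the second term of (3.1).

The variable $\xi_i=G_i(R_i-\bar R_i)$ is $\mathcal F_{s_{i+2}}$-measurable and has conditional mean zero given $\mathcal F_{s_{i-1}}$. The $\xi_i$ are therefore orthogonal within each residue class of $i$ modulo $3$. Lemma 2.2 gives $\|R_i\|_2\le4\delta\|\Phi_0\|_2$, and hence

$$\Big\|\sum_i\xi_i\Big\|_2^2\le3\sum_i\|G_iR_i\|_2^2\le48K^2\|\Phi_0\|_2^2\,T\delta.$$

For the last assertion, use $\|\zeta\zeta'\|_2\le\sqrt3\|\zeta\|_2\|\zeta'\|_2$, valid for centered Gaussian variables, in place of the bound on $G_i$. □

Assume for the rest of this section that $\Delta\log n\to0$, and choose

$$m=\lceil\log n\rceil,\qquad \ell=\lceil(m/\Delta)^{1/2}\rceil,\qquad J=\lceil\delta^{-1/6}\rceil.$$

Then $\delta\to0$ and $\ell/m\to\infty$. For large $n$ we have $(2Am/\ell)^{2m}\le n^{-2}$, $J\le2n^{1/6}$ and $T\le n$. Lemma 3.1 thus gives

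$$\Big\|\sum_iG_iR_i\Big\|_2=o(\sqrt T)\quad\text{for }\mathcal F_{s_{i-1}}\text{-measurable }G_i\text{ with }|G_i|\le J. \tag{3.2}$$

It remains to estimate the optimal weight $H_t^*=\Phi_t^\top a_t^{-1}$ from the past. This weight may be unbounded, as it is for the CIR process near zero, so we cut it off and let the data choose the level.

Let $\widehat a_i$ be $\delta^{-1}$ times the sum of $(X_{t_{k+1}}-X_{t_k})(X_{t_{k+1}}-X_{t_k})^\top$ over the sampling intervals in $[s_{i-2},s_{i-1}]$. Write $[G]_j=G\min(1,j/|G|)$, and set

$$H_i^j=\big[\Phi_{s_{i-1}}^\top\widehat a_i^{-1}\big]_j,\qquad 1\le j\le J,$$

with $H_i^j=0$ if $\widehat a_i$ is singular. For $w$ in the probability simplex of $\mathbb R^J$, put

$$H_i(w)=\sum_jw^jH_i^j,\qquad f_i(w)=|H_i(w)Y_i|^2-2\operatorname{tr}\{H_i(w)Q_i\}.$$

Let $w_2=w_3=w_4$ be the uniform vector, and let $w_{i+3}$ be the Euclidean projection of $w_i-\nabla f_i(w_i)$ onto the simplex. Since $f_i$ is $\mathcal F_{s_{i+2}}$-measurable, $H_i:=H_i(w_i)$ is $\mathcal F_{s_{i-1}}$-measurable. Also $|H_i|\le J$. The estimator is

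$$\widehat\theta_n=\Big(\sum_iH_iQ_i\Big)^{-1}\sum_iH_iY_i, \tag{3.3}$$

with the value $0$ when this expression is undefined.

We identify a sequence $(G_i)$ with the step process equal to $G_i$ on $(s_i,s_{i+1}]$, $2\le i\le N$, and to zero elsewhere. Put $\sigma_t=a_t^{1/2}$ and $\mathcal E(G)=\int_0^T|(G_t-H_t^*)\sigma_t|^2dt$.

**Proposition 3.2** (Recovery of the optimal weight). *We have $\mathcal E(H)=o_{\mathbb P}(T)$.*

*Proof. A fixed cutoff.* A measurable stationary process with a finite second moment is continuous in $L^2$. This applies to $\Phi$, $\sigma$ and $a$. Write $dM=\sigma\,dW$, where $W=\int\sigma^{-1}dM$ is a Brownian motion, and let $u=s_{i-2}$.

On the sampling intervals in $[u,u+\delta]$, the increments of $X$ are $\sigma_u(W_{t_{k+1}}-W_{t_k})+\varepsilon_k$, where

$$\delta^{-1}\sum_k\mathbb E|\varepsilon_k|^2\le2\Delta\,\mathbb E|\Phi_0\theta|^2+2\sup_{t\le\delta}\mathbb E|\sigma_t-\sigma_0|^2\longrightarrow0.$$

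The normalized realized covariance of $W$ on this block is independent of $\sigma_u$, and differs from the identity by $O(\ell^{-1/2})$ in $L^2$. By Cauchy–Schwarz, $\mathbb E|\widehat a_i-a_u|\to0$ uniformly in $i$.

The law of $(\Phi_t,a_t)$ does not depend on $t$, and $a_t$ is invertible. It follows that, for fixed $j$, $H_i^j-[H_t^*]_j\to0$ in probability, uniformly in $i$ and $t\in[s_i,s_{i+1}]$. This difference is bounded by $2j$, and $|\sigma_t|^2$ has a fixed integrable law. Therefore

$$\lim_{n\to\infty}\frac{\mathbb E\,\mathcal E(H^j)}T=\mathbb E\big|([H_0^*]_j-H_0^*)\sigma_0\big|^2=:\eta_j. \tag{3.4}$$

Since $\mathbb E|H_0^*\sigma_0|^2=\operatorname{tr}I<\infty$, dominated convergence gives $\eta_j\to0$.

*The observable criterion.* Let $G_i$ be as in (3.2). Replacing $Y_i$ by $M_{s_{i+1}}-M_{s_i}$ changes $\sum_i|G_iY_i|^2$ by at most $CJ^2T\sqrt\delta$ in $L^1$. The variables

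$$|G_i(M_{s_{i+1}}-M_{s_i})|^2-\int_{s_i}^{s_{i+1}}|G_i\sigma_t|^2dt$$

are martingale differences. By the Burkholder–Davis–Gundy inequality their $L^2$ norms are at most $CJ^2\delta$, so their sum is $O_{\mathbb P}(J^2\sqrt{T\delta})$. Both errors are $o_{\mathbb P}(T)$, because $J^2\sqrt\delta\to0$. Using (3.2) and $a_tH_t^{*\top}=\Phi_t$, we obtain

$$\sum_i\big\{|G_iY_i|^2-2\operatorname{tr}(G_iQ_i)\big\}=\mathcal E(G)-\int_0^T|H_t^*\sigma_t|^2dt+o_{\mathbb P}(T). \tag{3.5}$$

*Comparison of cutoffs.* Write $\nabla_i=\nabla f_i(w_i)$. Projection is a contraction and $f_i$ is convex. Thus, for every $w$ in the simplex,

$$f_i(w_i)-f_i(w)\le\langle\nabla_i,w_i-w\rangle\le\tfrac12\big(|w_i-w|^2-|w_{i+3}-w|^2+|\nabla_i|^2\big).$$

Summation gives $\sum_i\{f_i(w_i)-f_i(w)\}\le3+\frac12\sum_i|\nabla_i|^2$. Each coordinate of $\nabla_i$ is at most $2J^2(|Y_i|^2+|Q_i|)$ in absolute value. By (H1),

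$$\sum_i\mathbb E|\nabla_i|^2\le CJ^5T\delta=o(T).$$

Take $w$ to be the $j$-th vertex, and apply (3.5) to $H$ and to $H^j$. This yields $\mathcal E(H)\le\mathcal E(H^j)+o_{\mathbb P}(T)$ for each fixed $j$. By (3.4) and Markov's inequality, $\limsup_n\mathbb P(\mathcal E(H)>2\epsilon T)\le\eta_j/\epsilon$ for every $\epsilon>0$. Let $j\to\infty$. □

*Proof of Theorem 1.1.* The bracket of $\int(H-H^*)dM$ at time $T$ has trace $\mathcal E(H)$. Proposition 3.2, Lenglart's inequality and (3.2) give

$$\sum_iH_i(Y_i-Q_i\theta)=\int_0^TH_tdM_t+\sum_iH_iR_i\theta=\sqrt T\,Z_n+o_{\mathbb P}(\sqrt T).$$

Moreover,

$$\Big|\int_0^T(H_t-H_t^*)\Phi_tdt\Big|^2\le\mathcal E(H)\int_0^T|\sigma_t^{-1}\Phi_t|^2dt=o_{\mathbb P}(T^2).$$

By (3.2) and the ergodic theorem, $T^{-1}\sum_iH_iQ_i\to I$ in probability. This proves the expansion in (1.3). Finally, $T^{-1}\int_0^T\Phi_t^\top a_t^{-1}\Phi_tdt\to I$ almost surely, so the central limit theorem for continuous martingales gives $Z_n\xrightarrow{\mathcal L}\mathcal N_p(0,I)$. □

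## 4. Information loss at slower sampling

We now work in the model (1.4). For an even function $f$, define the matrices

$$\Lambda_0[f]_{jk}=f(t_j-t_k),\qquad \Lambda_1[f]_{jk}=\int_{t_j}^{t_{j+1}}f(u-t_k)du,$$

$$\Lambda_2[f]_{jk}=\int_{t_j}^{t_{j+1}}\!\!\int_{t_k}^{t_{k+1}}f(u-u')du'du.$$

The sampled values of $\Phi$ and the increments of $X$ form a centered Gaussian vector with covariance

$$\Sigma=\begin{pmatrix}\Lambda_0[c]&\theta\Lambda_1[c]^\top\\ \theta\Lambda_1[c]&\theta^2\Lambda_2[c]+a\Delta\,\mathrm{Id}\end{pmatrix}. \tag{4.1}$$

We write $O(\Delta^\infty)$ for a quantity that is $O(\Delta^q)$ for every $q$. The next lemma constructs a covariance perturbation that vanishes on the grid but has prescribed averages, and approximates it by real exponentials.

**Lemma 4.1** (A perturbation hidden between grid points). *Let $\rho$ be an even $C^\infty$ function supported in $[-\kappa,\kappa]$. Put $\beta=(e^\kappa-1)^{1/2}$ and $\bar\rho=\int_0^\infty\rho$. For all small $\Delta$, there are an even function $g$ and finitely many real numbers $\gamma_j$, $j\ge1$, such that*

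$$\Lambda_0[g]=0,\qquad\Lambda_1[g]=-\Lambda_1[\rho],\qquad\Lambda_2[g]=-2\Lambda_2[\rho]+2\bar\rho\Delta\,\mathrm{Id}, \tag{4.2}$$

*and, uniformly in $t$,*

$$|g(t)|\le\frac C\Delta e^{-|t|},\qquad\Big|g(t)-\sum_j\gamma_je^{-j|t|}\Big|\le O(\Delta^\infty)e^{-|t|},\qquad\sum_jj|\gamma_j|\le e^{8\pi\beta/\Delta}. \tag{4.3}$$

*Proof.* Put $\omega=2\pi/\Delta$. For $t\ge0$, define

$$F(t)=\int_t^\infty(u-t)\rho(u)du,\qquad G(t)=-2F(t)+F'(t)\frac{\sin\omega t}\omega.$$

Then $F''=\rho$ and $F'(0)=-\bar\rho$. Let $g$ be the even extension of

$$G''=-2\rho+2\rho\cos\omega t+(\rho'/\omega-\omega F')\sin\omega t. \tag{4.4}$$

At every grid point, $G=-2F$, $G'=-F'$ and $G''=0$.

The entries of $\Lambda_0[g]$ are grid values of $G''$. Those of $\Lambda_1[g]$ are first differences of $G'$, and the off-diagonal entries of $\Lambda_2[g]$ are second differences of $G$. The same holds for $\rho$ with $F$ in place of $G$. On the diagonal,

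$$\Lambda_2[g]_{kk}=2\{G(\Delta)-G(0)-\Delta G'(0)\}=-2\Lambda_2[\rho]_{kk}-2\Delta F'(0).$$

This proves (4.2). The first bound in (4.3) follows from (4.4), since $g$ vanishes outside $[-\kappa,\kappa]$. The other two are proved in Appendix A.2. □

Fix $P=(\theta,a,v)\in\mathcal P$. The spectral density of $\Phi$ satisfies

$$\frac{2v_1}{1+\xi^2}\le S(\xi)=\sum_j\frac{2jv_j}{j^2+\xi^2}\le2c(0).$$

With $\widehat f(\xi)=\int f(t)e^{-i\xi t}dt$, put $\|f\|_S^2=(2\pi)^{-1}\int|\widehat f|^2/S$. This norm is dominated by the Sobolev $H^1(\mathbb R)$ norm. For $\rho$ as in Lemma 4.1, define

$$\iota(\rho):=\frac{\|c-\rho\|_S^2}a=I-\frac{2\rho(0)}a+\frac{\|\rho\|_S^2}a. \tag{4.5}$$

Since $\Delta\log(1/\Delta)\to0$, there is a subsequence along which $\Delta\log T\to\tau$. Write $d_H^2=\int(\sqrt{dP}-\sqrt{dP'})^2$ for the squared Hellinger distance.

**Proposition 4.2** (Information bound). *Let $\rho$ and $\beta$ be as in Lemma 4.1, with $16\pi\beta<\tau$, and let $R>0$. Along this subsequence there are $P_n,P_n'\in\mathcal P$, both converging to $P$, with drift parameters $\theta$ and $\theta+R/\sqrt T$, whose sampled laws satisfy*

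$$\limsup_n d_H(P_n,P_n')\le\tfrac12R\sqrt{\iota(\rho)}.$$

*Proof. The path of parameters.* For $0\le h\le R/\sqrt T$, put

$$\theta_h=\theta+h,\qquad a_h=a-2\theta\bar\rho h,\qquad v_{h,j}=v_j+\frac1\theta\Big(\frac{R|\gamma_j|}{\sqrt T}+h\gamma_j\Big)\ge v_j .$$

Since $16\pi\beta<\tau$, we have $T^{-1/2}e^{8\pi\beta/\Delta}=O(\Delta^\infty)$. For large $n$, these parameters therefore lie in $\mathcal P$, at distance $O(\Delta^\infty)$ from $P$. Let $P_n$ and $P_n'$ be the endpoints of the path.

Let $\Sigma_h$ be the covariance (4.1) along the path, and let $\Sigma$ be its value at $P$. Call a matrix *negligible* if the $(j,k)$ entry of each of its blocks is $O(\Delta^\infty)e^{-|j-k|\Delta}$, uniformly in $j,k,h$. Such a matrix has operator norm $O(\Delta^\infty)$ and squared Frobenius norm $T\,O(\Delta^\infty)$.

By (4.3), $\Sigma_h-\Sigma$ is negligible. Also, up to a negligible matrix, the three blocks of $\partial_h\Sigma_h$ are

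$$\theta^{-1}\Lambda_0[g],\qquad\Lambda_1[c]+\Lambda_1[g],\qquad2\theta\Lambda_2[c]+\theta\Lambda_2[g]-2\theta\bar\rho\Delta\,\mathrm{Id}.$$

Put $r=c-\rho$. It follows from (4.2) that $\partial_h\Sigma_h-B$ is negligible, where

$$B=\begin{pmatrix}0&\Lambda_1[r]^\top\\ \Lambda_1[r]&2\theta\Lambda_2[r]\end{pmatrix}.$$

*Nondegeneracy.* For real vectors $x$ and $y$, put

$$\zeta=\sum_kx_k\Phi_{t_k},\qquad\zeta'=\sum_ky_k\int_{t_k}^{t_{k+1}}\Phi_tdt.$$

The quadratic form of $\Sigma$ at $(x,y)$ is $\mathsf q=\operatorname{Var}(\zeta+\theta\zeta')+a\Delta|y|^2$. The bound on $S$ gives $\operatorname{Var}\zeta'\le2c(0)\Delta|y|^2\le C\mathsf q$, and hence $\operatorname{Var}\zeta\le C\mathsf q$. The first factor alone gives $\operatorname{Var}\zeta\ge v_1\tanh(\Delta/2)|x|^2$. Thus $\Sigma\ge C^{-1}\Delta\,\mathrm{Id}$, and consequently $\Sigma_h\ge(1-o(1))\Sigma$.

The Fisher information along the path therefore satisfies, uniformly in $h$,

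$$\mathcal I_n(h)^{1/2}=\frac1{\sqrt2}\big|\Sigma_h^{-1/2}(\partial_h\Sigma_h)\Sigma_h^{-1/2}\big|\le\frac{1+o(1)}{\sqrt2}\big|\Sigma^{-1/2}B\Sigma^{-1/2}\big|+o(\sqrt T). \tag{4.6}$$

*An auxiliary experiment.* Under $P$, let $V$ be the stationary process obtained by applying the two-sided filter with transfer function $\widehat r/S$ to $\Phi$. Then

$$\mathbb E[V_t\Phi_u]=r(t-u),\qquad\mathbb E V_t^2=\|r\|_S^2.$$

Consider the Gaussian experiment in which $\Phi$ and $\int_0^t(\theta\Phi_u+hV_u)du+\sqrt a\,W_t$ are sampled on the grid. At $h=0$, its covariance is $\Sigma$ and has derivative $B$. Revealing the entire path of $\Phi$ can only increase the Fisher information. Hence

$$\frac12\big|\Sigma^{-1/2}B\Sigma^{-1/2}\big|^2\le\sum_{k=0}^{n-1}\frac1{a\Delta}\,\mathbb E\Big(\int_{t_k}^{t_{k+1}}V_tdt\Big)^2\le T\iota(\rho).$$

Combine this with (4.6) and the inequality $d_H(P_n,P_n')\le\frac12\int_0^{R/\sqrt T}\mathcal I_n(h)^{1/2}dh$. □

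*Proof of Theorem 1.2.* Let $\mu_n(P)$ be the law of $\sqrt T(\widetilde\theta_n-\theta)$ under $P$. For fixed $n$, the sampled law is continuous in total variation as a function of $P$. Hence $\mu_n$ is weakly continuous.

*Part (i).* Let $d_{BL}$ be the bounded-Lipschitz metric. The sets

$$F_{k,k'}=\big\{P:\ d_{BL}\big(\mu_n(P),\mathcal N(0,I(P)^{-1})\big)\le1/k\ \text{ for all }n\ge k'\big\}$$

are closed, so the union of their boundaries is meagre. Suppose that $\mu_n(P)\to\mathcal N(0,I^{-1})$ at a point $P$ outside this union. For each $k$, the point $P$ is then interior to some $F_{k,k'}$. Consequently, $\mu_n(P_n)\to\mathcal N(0,I^{-1})$ for every sequence $P_n\to P$.

Choose $\kappa$ so small that $16\pi\beta<\tau$. Let $\rho$ be a small positive multiple of an even bump function that is supported in $[-\kappa,\kappa]$ and positive at zero. By (4.5), $\iota(\rho)<I$.

Under the two sequences of Proposition 4.2, the statistic $\sqrt T(\widetilde\theta_n-\theta(P))$ converges in law to $\mathcal N(0,I^{-1})$ and $\mathcal N(R,I^{-1})$, respectively. The Hellinger distance does not increase under taking a statistic, and it is weakly lower semicontinuous. Therefore

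$$2\big(1-e^{-R^2I/8}\big)\le R^2\iota(\rho)/4\qquad\text{for every }R>0.$$

Letting $R\to0$ gives $I\le\iota(\rho)$, a contradiction.

*Part (ii).* For integers $L\ge1$, the sets

$$F_L=\big\{P:\ \mu_n(P)([-L,L])\ge3/4\ \text{ for all }n\big\}$$

are closed, and they cover all points at which $(\mu_n)$ is tight. It suffices to show that each $F_L$ has empty interior.

Suppose that $P$ is interior to $F_L$, and take $R=3L$. We have $c\in H^1(\mathbb R)$, because $\sum_jjv_j<\infty$. By density, we can choose an even $\rho\in C_c^\infty(\mathbb R)$ with $R\sqrt{\iota(\rho)}<1$. Since $\tau=\infty$, Proposition 4.2 applies to this $\rho$.

For large $n$, the event $\{\sqrt T|\widetilde\theta_n-\theta(P)|\le L\}$ has probability at least $3/4$ under $P_n$ and at most $1/4$ under $P_n'$. Thus $d_H(P_n,P_n')\ge1/2$, contradicting the proposition.

*Part (iii).* Use (3.3) with $m=\lceil\log n\rceil$, $\ell=6m$ and $H_i=\Phi_{s_{i-1}}$. Now $\delta$ is bounded, $A=1$, and $(2m/\ell)^{2m}\le n^{-2}$. Lemma 3.1 gives $\sum_iH_iR_i=O_{\mathbb P}(\sqrt T)$. Together with the Itô isometry, this gives $\sum_iH_i(Y_i-Q_i\theta)=O_{\mathbb P}(\sqrt T)$.

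Put $D_i=\Phi_{s_{i-1}}\int_{s_i}^{s_{i+1}}\Phi_tdt$. Then $\mathbb E D_i\ge v_1\delta e^{-2\delta}$. Isserlis' formula and $c(t)\le c(0)e^{-|t|}$ give

$$|\operatorname{Cov}(D_i,D_{i'})|\le C\delta^2e^{-2\delta|i-i'|}.$$

Thus $\sum_iD_i$ has mean at least $T/C$ and variance $O(T)$. Since $\sum_iH_iQ_i=\sum_iD_i+O_{\mathbb P}(\sqrt T)$, the assertion follows. □

**Remark 4.3** (Fixed mesh). At a fixed $\Delta>0$, the parameter $\theta$ is identifiable in $\mathcal P$, but no estimator is $\sqrt n$-consistent throughout $\mathcal P$. Indeed, such an estimator could also be computed from the finer grid of mesh $\Delta/\lceil\sqrt{\log n}\,\rceil$ with the same horizon. The proof of part (ii) applies to that grid, with $\tau=\infty$.

## References

Abdulle, A., Garegnani, G., Pavliotis, G.A., Stuart, A.M., Zanoni, A., 2023. Drift estimation of multiscale diffusions based on filtered data. Found. Comput. Math. 23, 33–84.

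Gobet, E., 2002. LAN property for ergodic diffusions with discrete observations. Ann. Inst. H. Poincaré Probab. Statist. 38, 711–737.

Godambe, V.P., Heyde, C.C., 1987. Quasi-likelihood and optimal estimation. Internat. Statist. Rev. 55, 231–244.

Hansen, L.P., Sargent, T.J., 1983. The dimensionality of the aliasing problem in models with rational spectral densities. Econometrica 51, 377–387.

Kessler, M., 1997. Estimation of an ergodic diffusion from discrete observations. Scand. J. Statist. 24, 211–229.

Masuda, H., 2005. Simple estimators for parametric Markovian trend of ergodic processes based on sampled data. J. Japan Statist. Soc. 35, 147–170.

Nguyen, D., 2026. Exact and approximate maximum likelihood estimation for multivariate diffusions under high-frequency sampling. arXiv:2611.22675.

Ning, B., 2026. Local asymptotic normality for Cox–Ingersoll–Ross drift parameters under high-frequency sampling and the strict Feller condition. arXiv:2611.19479.

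Ning, B., Shimizu, Y., 2026. Local asymptotic normality for CKLS drift parameters under high-frequency sampling. arXiv:2612.12611.

Nishiyama, Y., 2009. Asymptotic theory of semiparametric Z-estimators for stochastic processes with applications to ergodic diffusions and time series. Ann. Statist. 37, 3555–3579.

Pazy, A., 1983. Semigroups of Linear Operators and Applications to Partial Differential Equations. Springer, New York.

Phillips, P.C.B., 1973. The problem of identification in finite parameter continuous time models. J. Econometrics 1, 351–362.

Ruzayqat, H., Bortz, D.M., Dukić, V., 2026. WAIVE-SDE: Weak-form asymptotically-unbiased instrumental-variable estimation for SDEs. arXiv:2611.23951.

Sims, C.A., 1971. Discrete approximations to continuous time distributed lags in econometrics. Econometrica 39, 545–563.

Stanton, R., 1997. A nonparametric model of term structure dynamics and the market price of interest rate risk. J. Finance 52, 1973–2002.

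Uchida, M., Yoshida, N., 2012. Adaptive estimation of an ergodic diffusion process based on sampled data. Stochastic Process. Appl. 122, 2885–2924.

Zinkevich, M., 2003. Online convex programming and generalized infinitesimal gradient ascent. Proc. 20th International Conference on Machine Learning, 928–936.

# Appendix A. Technical proofs

## A.1 Block quadrature

*Proof of Lemma 2.2.* All nodes lie within $m\Delta\le\delta/2$ of the block. Put $\varpi(x)=\prod_{j=-m+1}^m(x-j)$. For $x\in[0,1]$,

$$|\varpi(x)|=\prod_{i=1}^m\{i(i-1)+x(1-x)\}\le e^{1/4}x(1-x)\,m!\,(m-1)!.$$

Also $|\varpi'(j)|=(m-1+j)!\,(m-j)!\ge m!\,(m-1)!$. Hence $|L_j(x)|\le e^{1/4}x(1-x)/|x-j|$. Since $|x-j|\ge|j|(1-x)$, integration gives $|jq_j|\le e^{1/4}/2<1$.

Let $S_j=\sum_{k=i\ell}^{(i+1)\ell-1}f(t_{k+j})$. Because $\sum_jq_j=1$,

$$\mathsf Q_if=\Delta S_0+\Delta\sum_jq_j(S_j-S_0).$$

The difference $S_j-S_0$ has $2|j|$ terms. The absolute weights therefore sum to at most $\Delta(\ell+4m)\le3\delta$.

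For real-valued $f$, the error bound follows by integrating Lagrange's remainder formula over each sampling interval and using $|\varpi|\le m^{2m}$ on $[0,1]$. Taking inner products with unit vectors gives the Hilbert-space version. □

## A.2 Approximation by real exponentials

*Proof of the last two bounds in* (4.3). Put $\psi(\phi)=-2\log\cos(\phi/2)$ for $|\phi|<\pi$. Thus $t=\psi(\phi)$ means $\cos\phi=2e^{-t}-1$. On $\{\psi\le\kappa\}$,

$$|\psi'(\phi)|=|\tan(\phi/2)|\le\beta.$$

The function $f=e^{\psi}\,g\circ\psi$ is even and smooth, and vanishes near $\pm\pi$. By (4.4), it is a sum of three terms $\alpha_\epsilon e^{i\epsilon\omega\psi}$, $\epsilon\in\{-1,0,1\}$. The amplitudes $\alpha_\epsilon$ are supported in $\{\psi\le\kappa\}$, and each of their derivatives is $O(\omega)$.

Write $f(\phi)=\sum_{k\ge0}f_k\cos k\phi$, so that $|f_k|\le C\omega$. Let $k_0=\lceil2\beta\omega\rceil$. For $k>k_0$, the phase $\phi\pm(\omega/k)\psi(\phi)$ has derivative at least $1/2$ on the support of the amplitudes. Its derivatives of each order are bounded there, uniformly in $k$ and $\omega$. Repeated integration by parts gives $|f_k|\le C_q\omega k^{-q}$ for every $q$. Consequently, $\sum_{k>k_0}|f_k|=O(\Delta^\infty)$.

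Let $\mathsf T_k$ be the Chebyshev polynomials, and define the numbers $\gamma_j$ by

$$\sum_{j=1}^{k_0+1}\gamma_je^{-jt}=e^{-t}\sum_{k=0}^{k_0}f_k\mathsf T_k(2e^{-t}-1).$$

Since $\mathsf T_k(\cos\phi)=\cos k\phi$, the right side differs from $g(t)$ by at most $O(\Delta^\infty)e^{-t}$ for $t\ge0$.

All roots of $u\mapsto\mathsf T_k(2u-1)$ are positive, so its coefficients alternate in sign. Their absolute values therefore sum to $|\mathsf T_k(-3)|\le6^k$. It follows that

$$\sum_jj|\gamma_j|\le C\omega(k_0+1)6^{k_0}.$$

Finally, $k_0\le4\pi\beta/\Delta+1$ and $\log6<2$, so this is at most $e^{8\pi\beta/\Delta}$ for small $\Delta$. □

# Appendix B. Related literature

**Exact centering.** Lemma 3.1 is modelled on Lemma 3.1 of Ning (2026), where conditional centering makes the interval errors orthogonal. The use of a cutoff for a singular score weight also follows that paper. Here the centering term is not computed: it is made negligible by conditioning one block earlier. When the whole drift of the observed state is affine, the conditional mean is explicit. Ning and Shimizu (2026) use this to obtain an efficient estimator for the CKLS diffusion under (1.2) alone. In (1.4) the drift of the regressor involves the hidden factors, and Theorem 1.2 rules out an analogous estimator.

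**Parametric diffusions.** Kessler (1997) and Uchida and Yoshida (2012) obtain efficient estimators under $n\Delta_n^q\to0$, for a fixed $q$, by expanding conditional moments. Nguyen (2026) proves efficiency of the exact maximum likelihood estimator under polynomial decay of the mesh. These results need smooth, parametrically specified coefficients and a fully observed state. They also estimate diffusion parameters and, like Nishiyama (2009), allow drifts that are nonlinear in the parameter. Neither of those problems is treated here.

**Instruments and weights.** Higher-order use of several sampling lags appears in Stanton (1997). Instruments built from filtered past data are used for multiscale diffusions by Abdulle et al. (2023), and Ruzayqat et al. (2026) combine instrumental variables with weak formulations of stochastic differential equations. The weight $H^*$ is the quasi-score weight of Godambe and Heyde (1987). The update of $w_i$ and its regret inequality are those of Zinkevich (2003). They allow the cutoff to be chosen without a rate in the ergodic theorem.

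**Temporal aggregation and aliasing.** Sims (1971) described how sampling distorts continuous-time regressions. Phillips (1973) and Hansen and Sargent (1983) studied the loss of identification caused by oscillatory modes. The function (4.4) is an oscillation of that kind, but no member of $\mathcal P$ has an oscillatory mode. Lemma 4.1 shows that real decay rates can imitate one at an exponentially small amplitude, which removes information while leaving $\theta$ identifiable. The passage from pointwise to continuous convergence in the proof of Theorem 1.2 is the classical category argument of Osgood and Baire.
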